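# Tight Bounds for Near-Minimum k-Way Cuts in Hypergraphs of Any Rank via Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano, Fukunaga, Maehara, and Kawarabayashi (2017) co-cluster a tensor by sampling $k$-way cuts of weight at most $\alpha$ times the minimum in a hypergraph with $n$ vertices and rank $m$. Their success probability has order $n^{-m(k-1)}$ and requires $\alpha$ to be close to 1. For all fixed $k$ and $\alpha$, we show that random contraction down to $O(m)$ vertices succeeds with probability $\Omega((m/n)^{\alpha k})$, with a constant independent of the rank. We then determine the maximum number of near-minimum $k$-partitions as a joint function of $n$ and $m$, up to a factor $O(2^{\varepsilon m})$ for any fixed $\varepsilon>0$. For $k=2$ and integer $\alpha$, the answer is $n^{2\alpha}+n^{\alpha}2^{\alpha m}$, whereas the previous bound was $n^{2\alpha}2^{\alpha m}$. We also list all these partitions in time that matches our bound up to a polynomial factor.

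## 1 Introduction

Co-clustering groups the indices of all modes of a tensor at once. The nonzero entries of an order-$m$ tensor form a hypergraph of rank $m$, and a good co-clustering is a partition of its vertices that cuts little weight. Since the lightest partition tends to be unbalanced, one would like to choose among all $k$-partitions whose weight is at most $\alpha$ times the minimum. We call these partitions *$\alpha$-minimum*.

Hatano et al. (2017) sample such partitions by contracting random hyperedges. Their main theorem states that a given $\alpha$-minimum cut survives with probability $\Omega(g(\alpha)n^{-m(k-1)})$, provided that a quantity $g(\alpha)$ is positive. This proviso confines $\alpha$ to an interval that shrinks to $\{1\}$ as $m$ grows.

There are two reasons why $\alpha$-minimum partitions can be numerous. Long paths can be cut in many places, which gives a power of $n$. Large hyperedges can be split in many ways, which gives an exponential in $m$. The known upper bounds multiply the two worst cases. We show that they compete for the same weight, and we find the tradeoff.

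Fix $k\ge2$ and $\alpha\ge1$. Define
$$c(a)=\frac{1}{1-(1-1/a)^{1/(k-1)}}\quad(a\ge1),\qquad I=\{(i,j)\in\mathbb Z_{\ge0}^2: i+kj\le\alpha k\}.$$
For $(i,j)\in I$, let $\gamma_{ij}=j\,c\big(\frac{\alpha k-i}{kj}\big)$ if $j\ge1$, and let $\gamma_{i0}=0$. Put
$$\Phi(n,m)=\max_{(i,j)\in I}\ n^{i+j}\,k^{\gamma_{ij}m}.$$
Our contributions are as follows. Here $\varepsilon>0$ is arbitrary, and $C$ depends only on $k,\alpha,\varepsilon$.

1. If contraction stops at $\tau\ge(c(\alpha)+\varepsilon)(m+k)$ vertices, each $\alpha$-minimum partition survives with probability at least $(\tau/n)^{\alpha k}/C$. Both the exponent $\alpha k$ and the coefficient $c(\alpha)$ are optimal (Theorem 1).
2. Our main result is that there are at most $C2^{\varepsilon m}\Phi(n,m)$ $\alpha$-minimum $k$-partitions. Whenever $n\ge Cm$, some hypergraph has at least $\Phi(n,m)/(Cm^{\alpha})$ of them (Theorem 2).
3. All these partitions can be listed in time $C2^{\varepsilon m}\Phi(n,m)$ times a polynomial in the input size whose degree is an absolute constant (Theorem 3).

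Section 2 reviews earlier bounds, and Section 3 fixes notation. Sections 4, 5, and 6 prove the three theorems in turn.

## 2 Related work

For graphs, the contraction algorithm of Karger and Stein (1996) gives $O(n^{2\alpha})$ $\alpha$-minimum cuts when $k=2$, and Karger (2000) lowered the exponent to $\lfloor2\alpha\rfloor$. For general $k$, Gupta, Harris, Lee, and Li (2022) proved the survival probability $\Omega(n^{-\alpha k})$. Cong and Xu (2026) obtained the sharp count $O(n^{\lfloor\alpha k\rfloor})$, as well as a sharp count for cuts strictly below the threshold. The case $m=2$ of Theorem 2 is their non-strict bound.

For hypergraphs and $k=2$, Kogan and Krauthgamer (2015) proved the bound $O(2^{\alpha m}n^{2\alpha})$ for half-integer $\alpha$, and gave an example with $\Omega(2^mn/m)$ cuts. Chandrasekaran, Chekuri, and Zhu (2026) recently rederived a bound of this form through polymatroids. Bao, Wang, and Zhao (2025) extended the Kogan–Krauthgamer analysis to $k$-way cuts in hypergraphs of low rank. We know of no earlier matching upper and lower bounds for general $\alpha$ when $n$ and $m$ both grow, even for $k=2$.

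For $\alpha=1$, Chandrasekaran, Xu, and Yu (2021) and Fox, Panigrahi, and Zhang (2019) gave contraction algorithms that run in polynomial time for every rank. The resulting polynomial counts concern sets of cut hyperedges. They do not extend to vertex partitions or to $\alpha>1$.

We borrow several tools. The continuous-time view of contraction is used by Gupta, Lee, and Li (2020). Lemma 1(a),(b) and the way we use them adapt the graph argument of Gupta et al. (2022). Lemma 1(c) is the edge-strength argument of Benczúr and Karger (1996), and Lemma 2 refines Lemma 1 of Hatano et al. Paying a factor $n$ to remove one unit of cut weight also occurs in Cong and Xu, by a different mechanism. Our lower bound combines the parallel paths of Henzinger and Williamson (1996) and Cong and Xu with a generalization of the Kogan–Krauthgamer example. The main new steps are Lemmas 5, 7, and 8.

## 3 Preliminary

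Let $G=(V,E)$ have $n$ vertices, nonnegative hyperedge weights $w$, and rank at most $m$, where $m\ge2$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of hyperedges meeting at least two parts. The *weight* of $\mathcal P$ is $w(\delta(\mathcal P))$. The hypergraph $G/\mathcal P$ has the parts as vertices and $\delta(\mathcal P)$ as hyperedges. A partition $\mathcal U$ *survives* in $\mathcal P$ if $\mathcal P$ refines $\mathcal U$. This implies $\delta(\mathcal U)\subseteq\delta(\mathcal P)$, which is survival in the sense of Hatano et al.

We assume throughout that the minimum weight $W^*$ of a $k$-partition is positive, and we scale the weights so that $W^*=k$. Put $B=\alpha k$, and call a $k$-partition *feasible* if its weight is at most $B$. Besides the rank bound, our lemmas use only that **every partition with at least $k$ parts has weight at least $k$**. They therefore apply to every $G/\mathcal P$ as well.

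For $S\subseteq V$, let $\delta(S)$ be the set of hyperedges meeting both $S$ and $V\setminus S$. Write $d(S)=w(\delta(S))$ and $d_K(S)=w(\delta(S)\setminus K)$ for $K\subseteq E$. Pairwise disjoint sets $S_1,S_2,\ldots$ satisfy
$$\sum_p w(\delta(S_p)\cap K)\le m\,w(K).\tag{1}$$

The letter $C$ denotes constants that may change between occurrences. They depend only on $k$, $\alpha$, and parameters declared fixed, never on $n$, $m$, or $w$. Since $m\ge2$, a factor $m^C$ absorbs any constant.

The function $c$ is continuous and increasing, with $c(1)=1$. It is also concave. Indeed, its inverse is $a(x)=1/(1-y^{k-1})$ with $y=1-1/x$, and
$$a'(x)=(k-1)\Big(\sum_{s=0}^{k-2}y^{\,s-(k-2)/2}\Big)^{-2}.$$
Pairing $s$ with $k-2-s$ shows that the sum is nonincreasing for $y\in(0,1)$, so $a(x)$ is convex.

## 4 Random sampling in hypergraphs of any rank

### Algorithm

We use the algorithm of Hatano et al., with the stopping size as a parameter.

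> **Algorithm 1** Contraction with threshold $\tau\ge k$
>
> 1. Let $\mathcal P$ be the partition into singletons.
> 2. While $|\mathcal P|>\tau$, choose $e\in\delta(\mathcal P)$ with probability proportional to $w(e)$, and merge the parts that $e$ meets.
> 3. Output $\mathcal P$.

### Success probability of Algorithm 1

Call a vertex set $S$ *light* if $d(S)<2$.

**Lemma 1.**

(a) *At most $2^k$ sets $S$ satisfy $d(S)<k/(k-1)$.*

(b) *At most $Cn$ sets are light.*

(c) *There is a set $E_0\subseteq E$ with $w(E_0)\le Bn$ that contains $\delta(\mathcal U)$ for every feasible $\mathcal U$. It can be computed in polynomial time.*

*Proof.* (a) Starting from $\{V\}$, refine the partition by such sets as long as one of them splits a part. After $k-1$ refinements we would have at least $k$ parts and weight below $k$. So the process stops earlier, with weight below $k$ and hence fewer than $k$ parts. Each set in question is a union of these parts.

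(b) For $k=2$ this follows from (a), so let $k\ge3$. We first count the light sets of size at most $k$.

Suppose that $S_1,\ldots,S_{k^2}$ are distinct light sets of equal size whose pairwise intersections all equal $A$, and that $u:=d(A)\ge k/(k-1)$. Let $y_p$ be the weight of the hyperedges of $\delta(A)$ contained in $S_p$. No hyperedge is counted twice, so we may assume $y_1+\dots+y_{k-1}\le(k-1)u/k^2$. A hyperedge of $\delta(A)$ not contained in $S_p$ lies in $\delta(S_p)$, so
$$w(\delta(S_p)\setminus\delta(A))<2-u+y_p.$$
The sets $S_1\setminus A,\ldots,S_{k-1}\setminus A$ and the rest of $V$ thus form a $k$-partition of weight less than
$$u+(k-1)(2-u)+\frac{(k-1)u}{k^2}\le k-1+\frac1{k-1}+\frac1k<k,$$
a contradiction.

Let $Z$ be the union of the sets in (a) that have size at most $k$, so $|Z|\le k2^k$. The sunflower lemma (Erdős and Rado 1960) says that among more than $s!(r-1)^s$ sets of size $s$, some $r$ have all pairwise intersections equal. Hence each vertex outside $Z$ lies in at most $C$ light sets of size at most $k$. Adding the subsets of $Z$, we have at most $Cn$ light sets of size at most $k$.

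We now show by induction that there are at most $C'(n-k)$ light sets when $n>k$; the case $n\le k$ of (b) is trivial. If every light set or its complement has size at most $k$, the preceding count suffices for a large enough constant $C'$.

Otherwise, take a light $S$ with $k<|S|<n-k$, and let $\mathcal A=\{S,V\setminus S\}$. While some light set splits two parts of $\mathcal A$, split both along it, or only the cheaper one if $|\mathcal A|=k-1$. The two splits newly cut disjoint sets of hyperedges, of total weight below 2. Thus $w(\delta(\mathcal A))<|\mathcal A|$ is maintained, and $|\mathcal A|$ never reaches $k$. At the end, each light set splits at most one part.

Let $G_1$ be obtained by contracting each part inside $S$, and $G_2$ by contracting each part outside $S$. Their vertex counts satisfy $k<n_1,n_2<n$ and $n_1+n_2=n+|\mathcal A|\le n+k$. Every light set appears in $G_1$ or $G_2$. Their number is therefore at most $C'(n_1+n_2-2k)\le C'(n-k)$.

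(c) Start from $\{V\}$. Split a part in two whenever this adds weight at most $B$, which can be tested by a minimum cut computation. Let $E_0$ be the cut of the final partition. There are fewer than $n$ splits, and no feasible partition splits a final part. ∎

The next lemma is the source of the function $c$.

**Lemma 2.** *Let $F\subseteq E$ and $0\le\theta<1$. Suppose that $N\ge k$ disjoint nonempty sets $S_1,\ldots,S_N$ satisfy $\sum_p d_F(S_p)\le\theta N$. Then $a:=w(F)/((1-\theta)k)$ is at least 1, and $N\le c(a)(m+k)$.*

*Proof.* Choose $k-1$ of the sets uniformly at random. With the rest of $V$, they form a $k$-partition. A hyperedge meets at most $m$ of the $N$ sets, so it misses all the chosen ones with probability at least $\rho^{k-1}$, where $\rho=\max\{0,1-(m+k)/N\}$. Taking the expected weight gives
$$k\le w(F)(1-\rho^{k-1})+k\theta.$$
Thus $a(1-\rho^{k-1})\ge1$, which yields $a\ge1$ and $\rho\le1-1/c(a)$. ∎

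For a feasible $\mathcal U$ and $0<\theta<1$, let $\nu_\theta(\mathcal U)$ be the largest number of disjoint nonempty sets $S$ with $d_{\delta(\mathcal U)}(S)\le\theta$. It counts the pieces that deleting $\delta(\mathcal U)$ nearly isolates. It does not increase under a contraction in which $\mathcal U$ survives. By Lemma 2,
$$k\le\nu_\theta(\mathcal U)\le c\Big(\frac{\alpha}{1-\theta}\Big)(m+k).\tag{2}$$

Give each hyperedge $e$ an independent exponential clock of rate $w(e)$. For $K\subseteq E$, let $\mathcal P_t^K$ be the partition into the components formed by the hyperedges outside $K$ that have rung by time $t$. Put $f_K(t)=\mathbb E|\mathcal P_t^K|$. A hyperedge that meets $r\ge2$ parts reduces their number by $r-1\ge r/2$ when it rings. Hence
$$-f_K'(t)\ge\frac12\,\mathbb E\sum_{S\in\mathcal P_t^K}d_K(S).\tag{3}$$

**Lemma 3.** *There is a constant $C_0=C_0(k)\ge1$ such that*
$$f_K(t)\le C_0\big(n\exp(-t)+m(1+w(K))\big).$$

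*Proof.* Let $\sigma=1/(2k-2)$, so that $k/(k-1)=1+2\sigma$. Consider the light parts of $\mathcal P_t^K$. At most $2^k$ of them fall under Lemma 1(a). By (1), at most $mw(K)/\sigma$ have $w(\delta(S)\cap K)>\sigma$. The others have $d_K(S)\ge1+\sigma$. A fixed set with this property is a part with probability at most $\exp(-(1+\sigma)t)$, and there are at most $Cn$ light sets.

Every part that is not light has $d_K(S)\ge2-w(\delta(S)\cap K)$. So (1) and (3) give
$$f_K'(t)\le-f_K(t)+Cn\exp(-(1+\sigma)t)+Cm(1+w(K)).$$
Multiply by $\exp(t)$ and integrate, using $f_K(0)=n$. ∎

**Lemma 4.** *Let $\mathcal U$ be feasible, and let $\nu_\theta(\mathcal U)\le N<\tau\le n$. Then $\mathcal U$ survives Algorithm 1 with probability at least*
$$\Big(\frac\tau n\Big)^{B}\exp\Big(-\frac{C(\tau+m)}{\theta(\tau-N)}\Big).$$

*Proof.* Since the clocks are memoryless, the successive states of $\mathcal P_t^\emptyset$ are distributed as those of Algorithm 1. Let $F=\delta(\mathcal U)$, and let $T$ be the first time at which $|\mathcal P_t^F|\le\tau$. This time is independent of the clocks of $F$. If none of those clocks rings by time $T$, then $\mathcal U$ survives. By Jensen's inequality, the survival probability is at least $\mathbb E\exp(-BT)\ge\exp(-B\,\mathbb ET)$.

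Before time $T$, more than $\tau-N$ parts have $d_F(S)>\theta$. Thus (3) gives $-f_F'(t)\ge\frac12\theta(\tau-N)\Pr[T>t]$. Integrating from $t_0=\ln(n/\tau)$, we obtain
$$\mathbb ET\le t_0+\frac{2f_F(t_0)}{\theta(\tau-N)}.$$
Finally, $f_F(t_0)\le C(\tau+m)$ by Lemma 3. ∎

**Theorem 1.** *Fix $k\ge2$, $\alpha\ge1$, and $\varepsilon>0$. If $(c(\alpha)+\varepsilon)(m+k)\le\tau\le n$, then every $\alpha$-minimum $k$-partition survives Algorithm 1 with probability at least $(\tau/n)^{\alpha k}/C$, where $C$ is independent of $n$, $m$, and $\tau$.*

*Proof.* Choose $\theta>0$ with $c(\alpha/(1-\theta))\le c(\alpha)+\varepsilon/2$. By (2), Lemma 4 applies with $N=(c(\alpha)+\varepsilon/2)(m+k)$. For this $N$, the ratio $(\tau+m)/(\tau-N)$ is bounded by a constant. ∎

In the example of Hatano et al., with $\alpha=1.05$, $k=5$, and $m=3$, the exponent of $1/n$ drops from 12 to 5.25. It stays at 5.25 for every larger $m$.

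For fixed $m$ and $g(\alpha)>0$, the bound $\Omega(n^{-\alpha k})$ also holds under their stopping rule $|\mathcal P|<k+m$. Only $O(1)$ further steps are needed, and their Lemma 1 shows that each avoids the cut with probability $\Omega(1)$.

The probability in Theorem 1 is optimal. Take a long cycle with $k$ edges of weight $\alpha$ and all others of weight 1. For integer $\tau$, the partition defined by these $k$ edges survives with probability
$$\prod_{s=\tau+1}^n\frac{s-k}{s-k+\alpha k}=\Theta\big((\tau/n)^{\alpha k}\big).$$
This example also shows that the theorem of Hatano et al. needs a correction when $m=k=2$ and $\alpha>1$. In their proof, $g(\alpha)$ occurs in every factor of a product but is extracted only once.

## 5 Number of near-minimum partitions

To identify a feasible partition, we guess sets of hyperedges that contain portions of its cut. There are two kinds of guesses, and each costs a factor of about $n$. The first kind accounts for almost one unit of weight. The second accounts for a *cluster*, a portion of the cut that nearly isolates $\Omega(m)$ pieces. A cluster has weight about $ak$ for some $a\ge1$, and it yields at most about $c(a)m$ pieces. The indices $i$ and $j$ in $\Phi$ count the two kinds of guesses.

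### Guessing one unit of weight

**Lemma 5.** *Fix $\eta\in(0,1)$. For every $K\subseteq E$, there are a partition $\mathcal P$ with at most $m^C(1+w(K))$ parts and a list $\mathcal L$ of at most $m^Cn$ hyperedge sets, each of weight at most $B$, with the following property. Every feasible $\mathcal U$ either survives in $\mathcal P$ or satisfies $w((\delta(\mathcal U)\cap L)\setminus K)>1-\eta$ for some $L\in\mathcal L$.*

*Proof.* Define $T$ by $\exp(\eta T)=4BC_0m$, and let $q=\lceil\exp(BT)\rceil\le m^C$. Start with the singleton partition $\mathcal P$ and an empty list. A cut $\delta(\mathcal U)$ is *live* if $\mathcal U$ is feasible and survives in $\mathcal P$. A *fan* at $e\in\delta(\mathcal P)$ is a sequence $F_1,F_2,\ldots$ of live cuts containing $e$, with repetitions allowed, such that
$$w((F_r\cap F_s)\setminus K)\le1-\eta\qquad(r\ne s).$$

While some $e\in\delta(\mathcal P)$ has no fan of length $q$, add the terms of a longest fan at $e$ to $\mathcal L$, and merge the parts that $e$ meets. A feasible partition that ceases to survive at this step cuts $e$. Its cut cannot extend the fan, so it has the required overlap with one of the terms. There are fewer than $n$ steps, so $|\mathcal L|\le qn$.

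It remains to bound the final size $h=|\mathcal P|$. Run the clocks on $H=G/\mathcal P$ until time $T$, ignoring $K$, and let $H'$ be the resulting contraction. Fix a hyperedge $e$ of $H$ and a fan $F_1,\ldots,F_q$ at $e$. Let $X_r=\exp(Tw(F_r\setminus K))$ if no clock in $F_r\setminus K$ has rung, and $X_r=0$ otherwise. Then
$$\mathbb EX_r=1,\qquad \mathbb E[X_rX_s]=\exp\big(Tw((F_r\cap F_s)\setminus K)\big).$$
By the Cauchy–Schwarz inequality,
$$\Pr\Big[\sum_rX_r>0\Big]\ge\frac{q^2}{q\exp(BT)+q^2\exp((1-\eta)T)}\ge\frac12\exp(-(1-\eta)T).$$

On this event, $e$ is cut by a feasible partition of $H'$. By Lemma 1(c), the hyperedges with this property have total weight at most $B|V(H')|$. On the other hand, Lemma 1(a) and (1) show that $H$ has total weight at least $(h-2^k)/m$. Taking expectations and using Lemma 3, we get
$$\frac{h-2^k}{2m}\exp(-(1-\eta)T)\le BC_0\big(h\exp(-T)+m(1+w(K))\big).$$
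The left side equals $2BC_0(h-2^k)\exp(-T)$. Hence $h\le2^{k+1}+\exp(T)\,m(1+w(K))$, and $\exp(T)\le m^C$. ∎

**Lemma 6.** *Fix $\eta,\theta\in(0,1)$ and $\varepsilon,C_1>0$. Let $w(K)\le m^{C_1}$, let $N\ge k$, and let $i$ be an integer with $0\le i\le B$. At most $m^Cn^ik^{N+\varepsilon m}$ feasible partitions $\mathcal U$ satisfy both*
$$w(\delta(\mathcal U)\setminus K)\le(i+1)(1-\eta)\quad\text{and}\quad\nu_\theta(\mathcal U)\le N.$$

*Proof.* Let $C$ be the constant of Lemma 5. We claim that, for any $K$, there are at most $(2m^Cn)^i$ partitions, each with at most $m^C(1+w(K)+iB)$ parts, such that every feasible $\mathcal U$ satisfying the first condition survives in one of them.

For $i=0$, the second alternative of Lemma 5 is impossible, so its partition suffices. For $i\ge1$, take that partition together with those given by induction for $K\cup L$ and $i-1$, for each $L\in\mathcal L$. This proves the claim.

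Let $\mathcal P$ be one of these partitions. After enlarging $C$, we have $|\mathcal P|\le m^C$. By (2) we may assume $N\le Cm$. Run Algorithm 1 on $G/\mathcal P$ with $\tau=N+\varepsilon m$. By Lemma 4, each counted partition that survives in $\mathcal P$ survives this run with probability at least $m^{-C}$; the probability is 1 if $|\mathcal P|\le\tau$. At most $k^\tau$ $k$-partitions survive any one run. So at most $m^Ck^\tau$ counted partitions survive in $\mathcal P$. Summing over $\mathcal P$ finishes the proof. ∎

### Guessing the clusters

Fix $\eta\in(0,1/2)$, and put $t=\lceil6(B+1)/\eta\rceil$ and $\theta=1/t$.

For a set $T$ of $t$ vertices, let $\mathcal R_T$ be a partition into $t$ parts, each containing one vertex of $T$, whose weight is at most twice the least possible. Such a partition can be found in polynomial time (Garg, Vazirani, and Yannakakis 2004; Chekuri and Ene 2011). Let $Q_T=\delta(\mathcal R_T)$ if this set has weight at most $2(B+1)$, and let $Q_T=\emptyset$ otherwise. For a hyperedge $e$, define
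$$Q(e)=\bigcup_{T\subseteq e,\ |T|=t}Q_T.$$
Then $w(Q(e))\le2(B+1)m^t$.

Now let $\mathcal U$ be feasible, $F=\delta(\mathcal U)$, and $\nu=\nu_\theta(\mathcal U)$. Fix disjoint nonempty sets $S_1,\ldots,S_\nu$ with $d_F(S_p)\le\theta$, and call them the *pieces*. A set $K\subseteq E$ *captures* $S_p$ if some nonempty $S'_p\subseteq S_p$ satisfies $d_{F\cap K}(S'_p)\le\eta/2$. Enlarging $K$ preserves capture.

**Lemma 7.** *For every hyperedge $e$, the set $Q(e)$ captures all but at most $t-1$ of the pieces that $e$ meets.*

*Proof.* It suffices to show that $Q(e)$ captures one of any $t$ pieces $S_1,\ldots,S_t$ that meet $e$. Choose $v_p\in e\cap S_p$, and let $T=\{v_1,\ldots,v_t\}$. The partition into $S_1,\ldots,S_{t-1}$ and the rest of $V$ separates $T$ and has weight at most $B+1$. Therefore $Q_T=\delta(\mathcal R_T)$.

Let $R_p$ be the part of $\mathcal R_T$ containing $v_p$, and let $S'_p=S_p\cap R_p$. A hyperedge of $\delta(S'_p)\setminus(F\cap Q_T)$ is of one of three types:

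- It lies in $\delta(S_p)\setminus F$.
- It lies in $F\setminus Q_T$. Then it is contained in $R_p$.
- It lies in neither $F$ nor $\delta(S_p)$. Then it is contained in $S_p$ and belongs to $Q_T$.

A hyperedge can have the second type for only one $p$, and likewise the third. Hence
$$\sum_{p=1}^td_{F\cap Q_T}(S'_p)\le t\theta+w(F)+w(Q_T)\le3(B+1).$$
Some term is at most $3(B+1)/t\le\eta/2$. ∎

> **Algorithm 2** Cluster sampling with $D$ rounds
>
> Start with $K=\emptyset$. In each round, choose one of the following moves uniformly at random.
>
> - *Stop:* end the run.
> - *Global:* sample $e$ from $E_0$ in proportion to weight, and add $Q(e)$ to $K$.
> - *Local:* if $w(K)>0$, sample $e$ from $K$ in proportion to weight, and add $Q(e)$ to $K$.
>
> Output $K$.

For constant $D$, the output always has weight at most $m^C$.

**Lemma 8.** *For every $\varepsilon>0$ there are constants $\eta$, $D$, and $C$ such that, for every feasible $\mathcal U$, some $(i,j)\in I$ satisfies*
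$$\nu_\theta(\mathcal U)\le(\gamma_{ij}+\varepsilon)m+C\quad\text{and}\quad\Pr\big[w(\delta(\mathcal U)\setminus K)\le(i+1)(1-\eta)\big]\ge n^{-j}m^{-C},$$
*where $K$ is the output of Algorithm 2.*

*Proof.* Choose $\eta<\min\{1/2,\varepsilon/2\}$ so small that $B':=B/(1-\eta)<\lfloor B\rfloor+1$ and
$$j\,c\Big(\frac{B'-i}{kj}\Big)\le\gamma_{ij}+\frac\varepsilon2\qquad\text{for all }(i,j)\in I\text{ with }j\ge1.\tag{4}$$
Put $\beta=\eta/(8B)$, $\xi=\eta\beta/(4(B+1))$, and $D=\lceil4c(2\alpha)/\xi\rceil+1$.

If $\xi m<2(t+2^k)$, then $m$ is bounded by a constant, and $(i,j)=(\lfloor B\rfloor,0)$ works by (2). So assume $\xi m\ge2(t+2^k)$. Then (2) gives $\nu\le2c(2\alpha)m$.

*Prescribed moves.* A piece is *free* if the current $K$ does not capture it. Let $\varphi(e)\le m$ be the number of free pieces that $e$ meets. Call a run *compliant* if every round obeys the first applicable rule below.

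1. If the hyperedges $e\in F\cap K$ with $\varphi(e)\ge\xi m$ have total weight at least $\xi$, make a local move that samples one of them.
2. If more than $\eta m$ pieces are free, make a global move that samples some $e\in F$ with $\varphi(e)\ge\beta m$.
3. Stop.

By Lemma 7, a move under rule 1 captures at least $\xi m/2$ free pieces, and a move under rule 2 captures at least $\beta m/2\ge\xi m/2$. A compliant run therefore reaches rule 3 within $D$ rounds.

*Probability of compliance.* When rule 1 or 3 applies, it is obeyed with probability at least $m^{-C}$. Suppose that rule 2 applies. By Lemma 1(a), all but $2^k$ free pieces have $w(\delta(S_p)\cap F)\ge1-\theta\ge1/2$. Hence
$$\sum_{e\in F}w(e)\varphi(e)\ge\eta m/4.$$
The hyperedges with $\varphi(e)<\beta m$ contribute at most $\eta m/8$ to this sum, so the others have weight at least $\eta/8$. Since $F\subseteq E_0$ and $w(E_0)\le Bn$, rule 2 is obeyed with probability at least $m^{-C}/n$.

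Let $J$ be the number of global moves. Backward induction over the rounds gives
$$\mathbb E\big[n^J\,\mathbf 1_{\text{compliant}}\big]\ge m^{-CD}.\tag{5}$$

*Outcome of a compliant run.* Consider a compliant run with $j$ global moves. Rule 1 cannot apply in the first round, so the sampling moves form $j$ stages, each starting with a global move. Let $K_l$ be the set at the end of stage $l$, with $K_0=\emptyset$, and put $F_l=F\cap(K_l\setminus K_{l-1})$. Let $N_l\ge\beta m/2\ge k$ be the number of pieces newly captured in stage $l$.

Rule 1 does not apply at the start of stage $l$. At that moment, therefore,
$$\sum_{e\in F\cap K_{l-1}}w(e)\varphi(e)\le\xi m+B\xi m\le\eta N_l/2.$$
For each piece newly captured in this stage, take a subset $S'_p$ witnessing capture by $K_l$. These pieces were free at the start of the stage, so
$$\sum_pd_{F_l}(S'_p)\le\sum_pd_{F\cap K_l}(S'_p)+\sum_{e\in F\cap K_{l-1}}w(e)\varphi(e)\le\eta N_l.$$
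Lemma 2 now gives
$$a_l:=\frac{w(F_l)}{(1-\eta)k}\ge1\qquad\text{and}\qquad N_l\le c(a_l)(m+k).$$

Let $i=\lfloor w(F\setminus K)/(1-\eta)\rfloor$ for the final $K$, so that $w(F\setminus K)\le(i+1)(1-\eta)$. The sets $F_1,\ldots,F_j$ and $F\setminus K$ are disjoint, so $i+k\sum_la_l\le B'$. Thus the integer $i+kj$ is less than $\lfloor B\rfloor+1$, which means $(i,j)\in I$.

At most $\eta m$ pieces are free at the end. By the concavity of $c$ and (4),
$$\nu\le\eta m+(m+k)\sum_{l=1}^jc(a_l)\le(\gamma_{ij}+\varepsilon)m+C.$$
This also holds when $j=0$, since the sum is then empty. Finally, (5) shows that some pair $(i,j)$ arises from compliant runs of total probability at least $n^{-j}m^{-CD}/|I|$. ∎

### Matching upper and lower bounds

Let $M(n,m)$ be the maximum number of $\alpha$-minimum $k$-partitions in a hypergraph with at most $n$ vertices, rank at most $m$, and $W^*>0$.

**Theorem 2.** *Fix $k\ge2$, $\alpha\ge1$, and $\varepsilon>0$. There is a constant $C$ such that, for all $m\ge2$ and $n\ge Cm$,*
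$$\frac{\Phi(n,m)}{Cm^{\alpha}}\le M(n,m)\le C\,2^{\varepsilon m}\,\Phi(n,m).$$
*The upper bound holds for every $n$.*

*Proof. Upper bound.* Assign to each feasible partition a pair $(i,j)$ given by Lemma 8, and let $M_{ij}$ be the number of partitions assigned to $(i,j)$. Run Algorithm 2, and count those among them that satisfy $w(\delta(\mathcal U)\setminus K)\le(i+1)(1-\eta)$.

By Lemma 8, the expected count is at least $M_{ij}n^{-j}m^{-C}$. By Lemma 6, the count never exceeds $m^Cn^ik^{(\gamma_{ij}+2\varepsilon)m}$. Summing over $I$ gives
$$M(n,m)\le m^Ck^{2\varepsilon m}\Phi(n,m).$$
Since $m^C=O(k^{\varepsilon m})$, rescaling $\varepsilon$ proves the upper bound.

*Lower bound.* We realize each term of $\Phi$. It suffices to construct a hypergraph with $W^*\ge k$ and enough $k$-partitions of weight at most $B$.

First let $b=\lfloor B\rfloor$. Join two vertices by $b-k+2$ internally disjoint paths, each with $\Theta(n)$ unit edges. This graph is 2-edge-connected, so $W^*\ge k$. Deleting $k-1$ edges of the first path and one edge of every other path leaves $k$ components. This gives $\Omega(n^b)$ partitions of weight $b$. It covers all terms with $j=0$, and all terms when $m<k+2$.

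Now let $j\ge1$ and $m\ge k+2$. Put $a=(B-i)/(kj)\ge1$ and $x=\lfloor c(a)(m-2)\rfloor\ge k$. Take vertices $z_0,\ldots,z_h$ and disjoint sets $X_1,\ldots,X_h$ of $x$ further vertices each. *Block* $l$ consists of all hyperedges
$$\{z_{l-1},z_l\}\cup Y,\qquad Y\subseteq X_l,\ |Y|=m-2,$$
with equal weights that sum to $ak$. Join $z_0$ to $z_h$ by $i$ internally disjoint paths on new vertices, each with $\ell$ unit edges. For $n\ge Cm$, we can take $h=\Theta(n/m)$, $h\ge j$, and $\ell=\Theta(n)$ while using at most $n$ vertices.

We check that $W^*\ge k$. A $k$-partition that separates some $z_{l-1}$ from $z_l$ cuts a whole block, of weight $ak\ge k$. Otherwise all $z_l$ lie in one part. Mark one vertex in each of the other $k-1$ parts.

A path with $s\ge1$ marks contributes weight at least $s+1\ge sk/(k-1)$. Suppose that $X_l$ has $s\ge1$ marks. A random $Y$ misses them with probability at most $(1-(m-2)/x)^s\le(1-1/c(a))^s$. So block $l$ contributes at least
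$$\psi(s)=ak\big(1-(1-1/c(a))^s\big).$$
With $\psi(0)=0$, this sequence is concave and has $\psi(k-1)=k$. Hence $\psi(s)\ge sk/(k-1)$. Summing over paths and blocks gives weight at least $k$.

To produce partitions, choose $j$ blocks and one edge on each path, and color the vertices as follows.

- The vertices $z_l$ before the first chosen block get color 1, and the remaining $z_l$ get color 2.
- Each path changes from color 1 to color 2 at its chosen edge.
- Each unchosen block is monochromatic.
- In each chosen $X_l$, a fixed set of $k$ vertices gets the $k$ colors in a fixed order, and the other vertices are colored arbitrarily.

The color classes form a $k$-partition of weight at most $i+jak=B$. Different choices give different colorings, and each partition comes from at most $k!$ colorings. So the number of partitions is at least
$$\frac1{k!}\binom hj\ell^{\,i}k^{j(x-k)}\ge\frac{n^{i+j}k^{\gamma_{ij}m}}{Cm^j}.$$
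Since $j\le\alpha$, the lower bound follows. ∎

The function $\Phi$ is easy to evaluate in particular cases. For $k=2$ we have $c(a)=a$, so $\gamma_{ij}=\alpha-i/2$ when $j\ge1$.

| $k$ | $\alpha$ | $\Phi(n,m)$ | Kogan–Krauthgamer |
|---|---|---|---|
| 2 | integer | $\max\{n^{2\alpha},\ n^\alpha2^{\alpha m}\}$ | $n^{2\alpha}2^{\alpha m}$ |
| 2 | $3/2$ | $\max\{n^3,\ n^22^m,\ n2^{3m/2}\}$ | $n^32^{3m/2}$ |
| 3 | 2 | $\max\{n^6,\ n3^{(2+\sqrt2)m}\}$ | not covered |

When $m\sim s\log_kn$ for a constant $s>0$, Theorem 2 gives the exact exponent of $n$, namely $\max_{(i,j)\in I}(i+j+s\gamma_{ij})$.

The term $(i,j)=(0,1)$ shows that the coefficient $c(\alpha)$ in Theorem 1 is optimal. With $n=\Theta(m)$, there can be $k^{c(\alpha)m}/m^C$ feasible partitions. Under any procedure that leaves at most $(c(\alpha)-\varepsilon)m$ parts, one of them survives with probability at most $m^Ck^{-\varepsilon m}$.

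The upper bound also applies to inclusion-wise minimal $k$-way cuts counted as hyperedge sets, since each is $\delta(\mathcal U)$ for a $k$-partition $\mathcal U$. When $\alpha k$ is not an integer, it is tight for them too, up to a factor $O(2^{\varepsilon m})$. To see this, use the construction for a slightly smaller $\alpha'$, and add a complete graph of total weight $(\alpha-\alpha')k$. Distinct partitions then have distinct minimal cuts.

## 6 Co-clustering algorithm

Hatano et al. formulate co-clustering as minimizing $\sum_{U\in\mathcal U}|U|^2$ over the $k$-partitions whose weight is within a given budget. If the budget is at most $\alpha W^*$, a list of all $\alpha$-minimum partitions solves this problem exactly. We produce the list by repeating the following sampler, which uses the constants of Lemma 8.

> **Algorithm 3** Sampling a co-clustering
>
> 1. Choose $(i,j)\in I$ uniformly, and obtain $K$ from Algorithm 2.
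> 2. Contract each $e\notin K$ independently with probability $1-n^{-w(e)}$.
> 3. Run Algorithm 1 on the result with $\tau=(\gamma_{ij}+2\varepsilon)m+C$.
> 4. Color each remaining part uniformly with one of $k$ colors, and output the color classes.

**Theorem 3.** *Fix $k\ge2$, $\alpha\ge1$, and $\varepsilon>0$. For a hypergraph of input size $p$, all $\alpha$-minimum $k$-partitions can be listed with probability at least $1-1/n$ in time $C2^{\varepsilon m}\Phi(n,m)\,p^{O(1)}$. The exponent of $p$ is an absolute constant.*

*Proof.* We first compute $W^*$, in order to scale the weights. Algorithm 1 does not depend on the scaling. By Theorem 1 with $\alpha=1$ and $\tau=2(m+k)$, one of $Cn^k\log n$ runs preserves a minimum partition with probability at least $1-1/(2n)$. Solve each contracted instance by the algorithm of Chandrasekaran and Chekuri (2020), which finds a minimum $k$-partition on $h$ vertices with $h^{O(k^2)}$ minimum $s$–$t$ cut computations. Since $n^k\le\Phi(n,m)$, this is within the time bound.

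Now fix a feasible $\mathcal U$, let $F=\delta(\mathcal U)$, and let $(i,j)$ be its pair from Lemma 8. With probability at least $n^{-j}m^{-C}$, Step 1 chooses this pair and a set $K$ with $w(F\setminus K)\le i+1$. Step 2 then avoids $F$ with probability at least $n^{-i-1}$.

Conditioned on this, the result of Step 2 is distributed as $\mathcal P_{\ln n}^{K\cup F}$. By Lemma 3 and Markov's inequality, it has at most $m^C$ parts with probability at least $1/2$. By Lemma 4, Step 3 then preserves $\mathcal U$ with probability at least $m^{-C}$. Step 4 outputs $\mathcal U$ with probability at least $k^{-\tau}$.

One trial therefore outputs $\mathcal U$ with probability at least $1/R$, where $R=n\,m^Ck^{2\varepsilon m}\Phi(n,m)$, and it takes time $m^Cp^{O(1)}$. There are at most $k^n$ feasible partitions, so $CnR$ trials find them all with probability at least $1-1/(2n)$. Discard infeasible outputs and duplicates, and rescale $\varepsilon$. ∎

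## 7 Conclusion

We gave the optimal survival probability of random contraction with a constant independent of the rank. We also determined how the number of near-minimum $k$-partitions depends jointly on the number of vertices and the rank, and obtained a listing algorithm of matching cost. The remaining gap in Theorem 2 is subexponential in $m$ and independent of $n$. We do not know whether it can be made polynomial in $m$.
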